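# Sharp Convergence Rates in Event-Triggered Source Seeking for a Unicycle on Separable Single-Peaked Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast an event-triggered unicycle with bounded velocities can reach an unknown source when its feedback updates are at least $\tau$ apart. The measured signal is the sum of a function of position and a function of heading. Both are continuous, with bounded superlevel sets and a single local maximum, and are otherwise arbitrary. With exact kinematics and noise-free measurements, a deterministic controller can keep the pose error eventually below a nonincreasing envelope $\varepsilon(t)$, for all such maps and all initial poses, if and only if $2^{-t/\tau}\ln(1/\varepsilon(t))$ is integrable. For the position alone, the condition is that this quantity tends to zero. Convergence is therefore global, exact and doubly exponential, and the difference between the two conditions is due to the nonholonomic constraint. The optimal rates use increasingly fast probing. With bounded probing frequency, any exponential rate can be assigned. For concave maps, measurement noise with a known bound $\delta$ costs at most $10\delta$ in the final signal value.**

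## I. INTRODUCTION

When a sensor and an actuator communicate through a shared network, each feedback update has a cost. Event-triggered (ET) control reduces this cost by transmitting only when a test on the measurements calls for it [1], [2]. Such a design is implementable only if consecutive events are separated by a positive dwell time.

Extremum seeking (ES) optimizes an unknown map from its measured values [3]. Event-triggered versions have been analyzed by averaging [4], by hybrid systems methods [5] and by small-gain arguments [6]. These works establish convergence to a neighborhood of the optimizer.

In source seeking control (SSC), the input of the map is the pose of a vehicle that cannot measure its position [7]. Rodrigues, Oliveira and Krstić [8] introduced event-triggered source seeking (ET-SSC) for the unicycle. In their architecture the probing motion runs continuously, while the correction is updated only at events. Their Theorem 1 concerns a quadratic map of position and heading. It is local, rests on averaging, and states an exponential bound on the pose error with a residual $\mathcal O(a+1/\omega)$, together with a positive dwell time. Their later paper [9] proves practical exponential convergence of the position for anisotropic quadratic fields, with a dwell time independent of the probing frequency. Exact convergence of a unicycle is available with continuous feedback and decaying probing [10]. Other related designs use line searches [11] or alternate scans and moves [12]. We know of no result that identifies the best rate compatible with a given dwell time.

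In this paper, we keep the architecture of [8], change the controller, and strengthen Theorem 1 of [8] in four respects.

1. The quadratic map is replaced by any sum of a single-peaked function of position and a single-peaked function of heading. No smoothness, concavity or knowledge of constants is needed.
2. The result is global, concerns the actual closed loop, and has no residual error.
3. The dwell time and the velocity bounds are prescribed arbitrarily.
4. The rate is doubly exponential, and the error envelopes that deterministic controllers can guarantee on this class are characterized exactly.

We assume exact kinematics and, in the main theorem, noise-free measurements. The optimal rates also need an unbounded probing frequency. Two propositions treat bounded frequency and, for concave maps, bounded noise.

Trapping an optimum by inspecting the walls of a partition is an idea of Llewellyn, Tovey and Trick [13]; see also [14], [15]. Brânzei and Li [16] proved that local search on an $n\times n$ grid in a fixed number $k$ of rounds needs $\Theta(n^{2^k/(2^k-1)})$ queries. Our lattice refinement is a continuous version of their algorithm, and the base $2$ in our rates has the same origin. Our lower bound uses an adversary in the style of [17]. What is new here is the treatment of the nonholonomic constraint, the resulting integral test, and a converse that covers arbitrary causal triggers with a single concave field.

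## II. PROBLEM FORMULATION

The vehicle obeys

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad |v|\le\bar v,\quad|\omega|\le\bar\omega. \tag{1}$$

We write $p=[x,y]^\top$ and $q=[x,y,\theta]^\top$, with $\theta\in\mathbb R$ as in [8]. A sensor at the center of the vehicle measures $Y(t)=Q(q(t))$.

Call $f:\mathbb R^d\to\mathbb R$ *single-peaked* if it is continuous, the set $\{f\ge f(z)\}$ is bounded for every $z$, and $f$ has exactly one local maximizer, where non-strict ones count. That point is then the unique global maximizer.

**Assumption 1.** The unknown map is

$$Q(q)=F(p)+H(\theta), \tag{2}$$

where $F$ and $H$ are single-peaked, with maximizers $p^*$ and $\theta^*$. We put $q^*=(p^*,\theta^*)$.

**Assumption 2.** The vehicle follows (1) exactly, so it can reverse and turn in place. Its pose is not measured. Except in Proposition 2, $Y$ is free of noise.

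The map of [8] is

$$Q(q)=Q^*-\tfrac12\|q-q^*\|^2, \tag{3}$$

which satisfies Assumption 1. Gaussians, cones and the negative of the Rosenbrock function are other admissible choices of $F$. A signal that does not depend on $\theta$, as in [9], is also covered: the controller can add an artificial term $H$, because it knows $\theta(t)-\theta(0)$ from its own inputs.

We measure the initial error by

$$D=\max_{F(p)\ge F(p(0))}\|p-p(0)\|+\max_{H(\theta)\ge H(\theta(0))}|\theta-\theta(0)|.$$

For (3), $D=2\|p(0)-p^*\|+2|\theta(0)-\theta^*|$.

### A. Admissible Controllers and Attainable Envelopes

**Definition 1 (Admissible Controller).** Fix $\tau>0$. An admissible controller is deterministic and has two components.

1. At each event $t_k$, with $t_0=0$, it issues a *plan*. This is a measurable input $(v,\omega)$ on $[t_k,\infty)$ that respects the bounds in (1) and is computed from $Y|_{[0,t_k]}$. The plan is applied until the next event.
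2. A trigger selects $t_{k+1}\in[t_k+\tau,\infty]$. Whether $t_{k+1}<t$ is determined by the signal that is measured on $[0,t]$ if the current plan is kept.

In [8] and [9], a plan is a periodic probing signal combined with a held correction. Definition 1 places no limit on memory, computation or message size.

**Definition 2 (Attainable Envelope).** An *envelope* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$. It is *attainable for the pose* if one admissible controller achieves, for every map satisfying Assumption 1 and every initial pose,

$$\|q(t)-q^*\|\le\varepsilon(t)\quad\text{for all sufficiently large }t.$$

It is *attainable for the position* if the same holds for $\|p(t)-p^*\|$.

The relevant quantity is

$$\lambda(t)=2^{-t/\tau}\ln\frac1{\varepsilon(t)}.$$

Since $\varepsilon$ is monotone, for every $t'\ge0$,

$$\int_0^\infty\lambda(t)\,dt<\infty\iff\sum_{j\ge0}2^{-j}\ln\frac1{\varepsilon(t'+j\tau)}<\infty, \tag{4}$$

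and either condition implies $\lambda(t)\to0$.

### B. Linear and Angular Velocities

Our plans consist of straight *strokes* and turns in place. Given a heading estimate $\hat\theta$ and an angle $\eta\in(0,\pi/4]$, let $e^\pm$ be the unit vectors with headings $\hat\theta\pm\eta$. Define the norm

$$\|\xi^+e^++\xi^-e^-\|_\eta=\max\{|\xi^+|,|\xi^-|\}.$$

If $z$ has components $z_1$ along $\hat\theta$ and $z_2$ across it, then $\|z\|_\eta=\frac12(|z_1|/\cos\eta+|z_2|/\sin\eta)$. Hence, for $0<\eta'\le\eta$,

$$\sin\eta\,\|z\|_\eta\le\|z\|\le2\|z\|_\eta,\qquad \|z\|_{\eta'}\le\frac{\sin\eta}{\sin\eta'}\|z\|_\eta. \tag{5}$$

For a center $c$, a size $L>0$ and an integer $m\ge4$, consider the rhombus $P=\{p:\|p-c\|_\eta\le L\}$. Let $\Gamma$ be the lattice formed by the segments

$$c+\frac{iL}{m}e^\mp+[-L,L]\,e^\pm,\qquad i=-m,\dots,m.$$

It contains $c$ and $\partial P$, and it divides $P$ into cells of $\|\cdot\|_\eta$-diameter $L/m$.

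The *scan* with data $(c,L,\eta,m)$ starts at the pose $(c,\hat\theta)$ and proceeds as follows.

1. Move by $Le^-$ and then by $-Le^+$.
2. Make $2m+1$ forward strokes by $2Le^+$. Between consecutive ones, reverse by $-2Le^+-(L/m)e^-$.
3. Repeat step 2 with $e^+$ and $e^-$ exchanged.
4. Move by $-Le^-$, then by $Le^+$, and turn to $\hat\theta$.

Every stroke is made, forward or backward, with a heading in $[\hat\theta-\eta,\hat\theta+\eta]$. The scan stays in $P$ and ends at $(c,\hat\theta)$. The forward strokes of steps 2 and 3 trace $\Gamma$.

A *transfer* from $c$ to a point $c'\in P$ consists of one stroke along $e^+$, one along $e^-$, and a turn back to $\hat\theta$. It also stays in $P$. All these motions are specified by displacements, so no pose measurement is needed.

### C. Estimate of the Field Increment

The forward strokes of step 2 share one heading, and one of them passes through $c$. The same is true of step 3. On each such stroke, let $\Delta$ be the current reading minus the reading taken at $c$ in the same step. By (2),

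$$\Delta=F(p)-F(c),\qquad p\in\Gamma. \tag{6}$$

The sensor needs only these two reference readings and a few running maxima with their time stamps.

### D. Event-Triggered Control Design

Set

$$\ell=\frac{\bar v\tau}{50},\qquad \bar\eta=\min\Big\{\frac\pi4,\frac{\bar\omega\tau}{40}\Big\}.$$

Let $\delta\ge0$ be a threshold, equal to zero in the noise-free case. The controller works in *rounds*. In each round the vehicle performs its strokes and turns at the speeds $\bar v$ and $\bar\omega$, and then waits for the next multiple of $\tau$. The trigger is tested at the end of each round, as in periodic ET control [2].

**Definition 3 (Lattice Controller).** The controller has three stages.

1. *Heading.* In successive rounds, with $\Theta=1,2,4,\dots$, the vehicle turns in place to $\theta(0)-\Theta$, to $\theta(0)+\Theta$, and back. An event occurs when both extreme readings are at most the reading at $\theta(0)$ minus $2\delta$. Then $\hat\theta$ is set to the first heading with the largest reading in that round.

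2. *Enclosure.* The vehicle turns to $\hat\theta$ and performs the scans $(p(0),L,\bar\eta,4)$ with $L=\ell,2\ell,4\ell,\dots$, one per round. An event occurs when $\Delta\le-2\delta$ on all of $\partial P$. Let $L_0$ be the last size used, and put $c_0=p(0)$.

3. *Contraction.* Round $j=0,1,\dots$ consists of the transfer from $c_{j-1}$ to $c_j$, made with the angle $\eta_{j-1}$ and omitted for $j=0$, followed by the scan $(c_j,L_j,\eta_j,m_j)$. Here

$$m_j=\max\{4,\lfloor\ell/L_j\rfloor\},\qquad L_{j+1}=\frac{2L_j}{m_j}\,\frac{\sin\eta_j}{\sin\eta_{j+1}}. \tag{7}$$

Denote the rhombus and lattice of round $j$ by $P_j$ and $\Gamma_j$. An event occurs at the end of this round if and only if

$$\Xi_j:=\max_{\Gamma_j}\Delta-2\delta>0. \tag{8}$$

In that case $c_{j+1}$ is the first point at which the maximum was measured. Otherwise $c_{j+1}=c_j$.

Between events, the plan is to continue the current stage with the current center.

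### E. Scheduling of the Probing Angle

Keep $\eta_j=\bar\eta$ up to and including the first index $n$ with $L_n\le\ell/16$. Let $T_n$ be the time at which round $n$ starts. For an envelope with $\int_0^\infty\lambda<\infty$ and for $j>n$, put

$$\eta_j^\varepsilon=\min\Big\{\bar\eta,\ \tfrac12\varepsilon\big(T_n+(j-n+2)\tau\big)\Big\},\qquad g_j=\ln\frac1{\sin\eta^\varepsilon_j}.$$

Since $0\le g_j\le\ln(4/\bar\eta)-\ln\varepsilon(T_n+(j-n+2)\tau)$, condition (4) provides a least integer $K>n$ such that

$$\sum_{j\ge K}2^{-(j-n)}g_j\le\ln2. \tag{9}$$

We take $\eta_j=\bar\eta$ for $j<K$ and $\eta_j=\eta_j^\varepsilon$ for $j\ge K$. This sequence is nonincreasing. If only the position matters, we take $K=\infty$ and no envelope is needed.

## III. CONVERGENCE ANALYSIS

Theorem 1 characterizes the attainable envelopes and shows that the lattice controller attains all of them.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\tau,\bar v,\bar\omega>0$ be arbitrary, and let $\varepsilon$ be an envelope.*

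*(a) The envelope is attainable for the pose if and only if*

$$\int_0^\infty2^{-t/\tau}\ln\frac1{\varepsilon(t)}\,dt<\infty. \tag{10}$$

*(b) It is attainable for the position if and only if*

$$\lim_{t\to\infty}2^{-t/\tau}\ln\frac1{\varepsilon(t)}=0. \tag{11}$$

*(c) The lattice controller with $\delta=0$, and with either schedule of Section II-E, is admissible. In particular $t_{k+1}-t_k\ge\tau$, and its inputs switch finitely often on bounded intervals. There are a constant $C$, depending only on $\tau,\bar v,\bar\omega$, and a time $T\le C(1+D)$ such that $\sup_t\|q(t)-q^*\|\le C(1+D)$ and*

$$\|p(t)-p^*\|\le\ell\cdot2^{-2^{(t-T)/\tau}},\qquad t\ge T. \tag{12}$$

*Under (10), the schedule (9) gives $\|q(t)-q^*\|\le\varepsilon(t)$ after a time that is bounded in terms of $D,\varepsilon,\tau,\bar v,\bar\omega$ alone.*

*(d) If (10) fails, then for every admissible controller and every initial pose there is a concave single-peaked $F$ such that, with $H(\theta)=-\theta^2/2$,*

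$$\limsup_{t\to\infty}\frac{\|q(t)-q^*\|}{\varepsilon(t)}=\infty.$$

*If (11) fails, the same holds with $\|p(t)-p^*\|$ in the numerator. Both statements remain true if the controller knows $H$ and the initial pose.*

*Proof:* See Appendix. $\square$

For example, an envelope equal to $\exp(-2^{t/\tau}/t^2)$ for large $t$ is attainable for the pose. One equal to $\exp(-2^{t/\tau}/t)$ is attainable for the position but not for the pose.

This gap is caused by the nonholonomic constraint. A vehicle that could move sideways would traverse the lattices with $K=\infty$ while holding $\theta=\theta^*$, and would attain every envelope satisfying (11) for its whole pose. A unicycle whose heading converges loses its lateral speed.

By (12), a position accuracy $r\le\ell/2$ is reached and kept after at most $T/\tau+\log_2\log_2(\ell/r)+1$ events. The converse concerns the whole class of Assumption 1, or its concave members. It does not exclude faster rates for a parametric family such as (3).

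The numbers $m_j$ in (7) are unbounded, whereas [8] uses fixed probing frequencies. The next result is the counterpart of Theorem 1 of [8] under a bound on the probing frequency.

**Proposition 1 (Bounded Probing Frequency).** *Let Assumptions 1 and 2 hold, take $\delta=0$, and fix an integer $m\ge8$. In the contraction stage use $m_j=m$, $\eta_0=\bar\eta$ and $\sin\eta_{j+1}=\sqrt{2/m}\,\sin\eta_j$. Divide every round into $16(m+1)$ equal slots, with at most one stroke or turn, at constant velocity, in each slot. Let the round last the least multiple of $\tau$ allowed by (1).*

*Then events are at least $\tau$ apart, input switches are at least $\tau/(16(m+1))$ apart, and*

$$\|q(t)-q^*\|\le Ce^{-\mu(t-T)}\quad(t\ge T),\qquad \mu=\frac{\ln(m/2)}{2\tau},$$

*where $T\le C(1+D)$ and $C$ depends only on $\tau,\bar v,\bar\omega,m$.*

The rate $\mu$ is independent of the map and can be made arbitrarily large through $m$.

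**Proposition 2 (Measurement Noise).** *Let Assumptions 1 and 2 hold with $F$ and $H$ concave. Let $Y=Q(q)+\nu$, where $\nu$ is continuous and $|\nu|\le\delta$. Use the threshold $\delta$ in the controller of Proposition 1, or in the lattice controller with the schedule (9) and $\varepsilon(t)\to0$. Then $q(t)$ converges to a pose $q_\infty$ with*

$$Q(q^*)-Q(q_\infty)\le10\delta.$$

*For the map (3), this gives $\|q_\infty-q^*\|\le\sqrt{20\delta}$.*

Both propositions are proved in the Appendix.

## IV. NUMERICAL EXAMPLE

The following values are computed from the formulas above, not from a simulation. Take the scenario of [8], which is the map (3) with $q^*=(10,5,\pi/6)$ and $q(0)=(12.5,7.5,\pi/3)$. Let $\tau=10$ s, $\bar v=5$ m/s and $\bar\omega=\pi$ rad/s, so that $\ell=1$ m and $\bar\eta=\pi/4$.

The heading stage ends at $\Theta=2$ and the enclosure stage at $L_0=8$ m. With $K=\infty$, the recursion (7) gives:

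| $j$ | 0 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $L_j$ (m) | $8$ | $2^{-2}$ | $2^{-3}$ | $2^{-5}$ | $2^{-9}$ | $2^{-17}$ |
| $m_j$ | $4$ | $4$ | $8$ | $32$ | $512$ | $2^{17}$ |

By (5) and (14) below, $\|c_j-p^*\|\le L_j$ for $j\ge1$. The last row shows the cost of the optimal rate. A physical vehicle would cap $m_j$, which is the situation of Proposition 1.

## V. CONCLUSIONS

For separable single-peaked maps, exact kinematics and noise-free measurements, the dwell time alone determines which error envelopes a deterministic event-triggered unicycle can attain. The pose obeys an integral test and the position a strictly weaker limit test. A lattice controller attains both, from every initial pose. With bounded probing frequency it still converges exactly, at an assigned exponential rate.

Maps that couple position and heading, actuation errors, acceleration limits and randomized controllers are not covered and remain to be studied.

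## APPENDIX: PROOFS

Parts A and B prove Theorem 1(c) and the sufficiency in (a) and (b). Part C proves (d), and hence the necessity. Parts D and E prove the propositions.

### A. Convergence Analysis

The first lemma is the continuous form of the separator argument of [13].

**Lemma 1.** *Let $F$ be single-peaked and let $b$ maximize $F$ over a compact set $\Gamma$. If $U$ is open, $\partial U\subset\Gamma$ and $p^*\in\overline U$, then $b\in\overline U$.*

*Proof:* Suppose $b\notin\overline U$. The set $Z=\{p\notin U:F(p)\ge F(b)\}$ is compact and contains $b$. Let $z$ maximize $F$ on $Z$, and choose $z=b$ if the maximum equals $F(b)$. If the maximum is larger, then $z\notin\Gamma$, so $z\notin\partial U$. In both cases $z$ lies in the open set $\mathbb R^2\setminus\overline U$ and maximizes $F$ there. Thus $z$ is a local maximizer different from $p^*$, a contradiction. $\square$

*Step 1: Duration of a round.* Step 2 of a scan has length at most

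$$(2m+1)2L+2m(2L+L/m)=8mL+4L,$$

and so does step 3. The whole scan therefore has length at most $16mL+12L\le19mL$.

The angle between $e^+$ and $2me^++e^-$ has tangent $\sin2\eta/(2m+\cos2\eta)\le\eta/m$. Hence the $4m$ turns within step 2 add up to at most $4\eta$, and likewise for step 3. The remaining turns add up to $\eta+2\eta+2\eta+2\eta+\eta=8\eta$. A transfer in round $j$ has length at most $2L_{j-1}$ and turns through at most $4\eta_{j-1}$. Since $20\bar\eta/\bar\omega\le\tau/2$, the motion in contraction round $j$ takes at most

$$\frac{19m_jL_j+2L_{j-1}}{\bar v}+\frac\tau2, \tag{13}$$

where $L_{-1}:=L_0$.

*Step 2: The first two stages.* The heading test is passed once $\Theta>D$. When it is passed, $H$ attains its maximum over the swept interval at an interior point. That point is a local maximizer, so $\hat\theta=\theta^*$.

By (5) and (6), the enclosure test is passed once $L\sin\bar\eta>D$. When it is passed, $F$ attains its maximum over $P_0$ at an interior point, so $p^*\in P_0$. The final sizes satisfy $\Theta\le\max\{1,2D\}$ and $L_0\le\max\{\ell,2D/\sin\bar\eta\}$.

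*Step 3: The source stays enclosed.* Suppose $p^*\in P_j$. By (6) and (8), $c_{j+1}$ maximizes $F$ over $\Gamma_j$, whether or not an event occurs. Apply Lemma 1 to an open cell whose closure contains $p^*$. This gives

$$\|p^*-c_{j+1}\|_{\eta_j}\le L_j/m_j. \tag{14}$$

By (5) and (7),

$$\|p^*-c_{j+1}\|_{\eta_j}\le2L_j/m_j\ \Longrightarrow\ p^*\in P_{j+1}. \tag{15}$$

Hence $p^*\in P_j$ for all $j$. In round $j\ge1$ the vehicle stays in $P_{j-1}\cup P_j$, so

$$\|p(t)-p^*\|\le4\max\{L_{j-1},L_j\},\qquad|\theta(t)-\theta^*|\le\eta_{j-1}. \tag{16}$$

*Step 4: Time to reach round $n$.* While $\eta_j$ is constant, (7) gives $L_{j+1}\le L_j/2$ and $m_jL_j\le4L_j+\ell$. So $n$ is finite.

The sizes $\Theta$ and $L$ double in the first two stages, and $L_j$ at least halves before round $n$. Thus there are $\mathcal O(1+\ln(1+D))$ rounds before round $n$. By Step 1, each lasts a constant plus a multiple of its size and the preceding size; the first enclosure round also includes a turn through at most $\Theta$. Summing the geometric series gives $T_n\le C(1+D)$.

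Since $L_0\ge\ell$, we have $n\ge1$. Also $L_{n-1}\le\ell/4$, since otherwise $m_{n-1}=4$ and $L_n>\ell/8$.

*Step 5: Doubly exponential contraction.* Put $z_j=4L_j/\ell$ and $r_j=\sin\eta_j/\sin\eta_{j+1}$. If $z_j\le1$, then $m_j=\lfloor\ell/L_j\rfloor\ge\ell/(2L_j)$, and (7) gives

$$z_{j+1}\le r_jz_j^2.$$

Here $\ln r_j=0$ for $j+1<K$, and $\ln r_j\le g_{j+1}$ otherwise.

For $j\ge n$ let $\alpha_j=2^{-(j-n)}\ln(1/z_j)$. Then $\alpha_n\ge2\ln2$, and as long as $z_j\le1$,

$$\alpha_{j+1}\ge\alpha_j-2^{-(j+1-n)}\ln r_j.$$

By (9) and induction, $\alpha_j\ge\ln2$ for all $j\ge n$, that is,

$$z_j\le2^{-2^{j-n}},\qquad j\ge n. \tag{17}$$

For $j\ge n$ we thus have $m_jL_j\le\ell$ and $L_{j-1}\le\ell/4$. The bound (13) is then at most $20\ell/\bar v+\tau/2<\tau$. So round $j$ occupies exactly the interval $[T_n+(j-n)\tau,\ T_n+(j-n+1)\tau]$.

*Step 6: Error bounds.* Put $T=T_n+2\tau$. If $t\ge T$ lies in round $j$, then $j-1-n\ge(t-T)/\tau$, and (16) and (17) yield (12). The bound $\sup_t\|q(t)-q^*\|\le C(1+D)$ follows from Step 2, (16) and $L_j\le L_0$.

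If $\lambda(t)\to0$, the right-hand side of (12) is at most $\varepsilon(t)/2$ for all large $t$. This proves sufficiency in (b).

Under (10) we have $\lambda(t)\to0$ and $K<\infty$. For $t$ in a round $j>K$,

$$|\theta(t)-\theta^*|\le\eta_{j-1}\le\tfrac12\varepsilon\big(T_n+(j-n+1)\tau\big)\le\tfrac12\varepsilon(t).$$

Hence $\|q(t)-q^*\|\le\varepsilon(t)$ for all large $t$, which proves sufficiency in (a). The time from which this holds depends on the map only through $T_n$. For a given $D$, this multiple of $\tau$ takes finitely many values, which gives the last claim of (c).

### B. Avoidance of Zeno Behavior

Events occur only at ends of rounds, which are distinct positive multiples of $\tau$. Thus $t_{k+1}-t_k\ge\tau$. Each test uses past readings only, and each plan is determined by the readings up to the event at which it is issued. The controller is therefore admissible. Each round contains finitely many strokes and turns, so the input switches do not accumulate. This completes the proof of (c).

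### C. Optimality of the Rates

Fix an admissible controller and an initial pose, and take $H(\theta)=-\theta^2/2$. Put $\rho=2\bar v\tau$ and $\kappa=2^{-10}$.

All rectangles below are closed and parallel to the axes. Their half-sides are $a$ along $x$ and $w$ along $y$, with $w\le a\le\rho$. We write $\frac12R$ for the concentric copy of $R$ scaled by $1/2$.

**Lemma 2.** *Let $R$ be such a rectangle and let $s\in(0,1]$. Consider a curve that starts at $z$, has length at most $\rho$, and has total variation at most $s\rho$ in the coordinate $y$. There is a rectangle $R'\subset\frac12R$ that misses the curve, lies at distance at least $a/4$ from $z$, and has half-sides*

$$a'=\frac{\kappa aw}{\max\{w,s\rho\}},\qquad w'=\frac{\kappa aw}{\rho}\le a'. \tag{18}$$

*Proof:* Center $R$ at the origin. One of the two strips $\pm[a/4,a/2]\times[-w/2,w/2]$ is at distance at least $a/4$ from $z$. Since $a'\le\kappa a$ and $w'\le\kappa w$, this strip contains an array of at least

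$$\Big\lfloor\frac a{8a'}\Big\rfloor\Big\lfloor\frac w{2w'}\Big\rfloor\ge\frac{aw}{64a'w'}=\frac{16\rho}{a'}$$

rectangles with half-sides $a',w'$.

Rescale the axes so that these become unit squares. Because $s/w'\le1/a'$, the curve now has $\ell^1$-length at most $\rho/(2a')+s\rho/(2w')\le\rho/a'$. It splits into at most $\rho/a'+1\le2\rho/a'$ pieces of $\ell^1$-length less than $1$, and each piece meets at most four squares. So the curve meets at most $8\rho/a'$ squares and misses at least one. $\square$

**Lemma 3.** *Let $R_0,R_1,\dots$ be rectangles with $R_{j+1}\subset\frac12R_j$. There are continuous functions $F_0,F_1,\dots,F_\infty$ with these properties:*

1. *$F_j$ depends only on $R_0,\dots,R_j$;*
2. *$F_i=F_j$ outside $R_j$ whenever $j\le i\le\infty$;*
3. *$F_\infty$ is concave and single-peaked, and its maximizer $p^*$ is the common point of the $R_j$.*

*Proof:* Let $R_j$ have center $(x_j,y_j)$ and half-sides $a_j,w_j$. Define

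$$N_j(p)=\max\Big\{\frac{|x-x_j|}{a_j},\frac{|y-y_j|}{w_j}\Big\},\qquad\Lambda_j=\max\Big\{\frac{a_j}{a_{j+1}},\frac{w_j}{w_{j+1}}\Big\}\ge2.$$

Starting from $h_0=0$ and $d_0=1$, put

$$h_{j+1}=h_j-\frac{d_j}4,\qquad d_{j+1}=\frac{d_j}{8\Lambda_j},\qquad J_j=h_j+d_j(N_j-1).$$

Let $F_j=-\max_{i\le j}J_i$ and $F_\infty=-\sup_iJ_i$. Property 1 is clear.

Outside $R_j$ we have $N_j>1$ and $N_{j+1}\le\Lambda_j(N_j+\frac12)\le2\Lambda_jN_j$. Hence, outside $R_j$,

$$J_{j+1}\le h_j+\frac{d_j}4(N_j-1)\le J_j.$$

Since the rectangles are nested, property 2 follows.

The sequence $h_j$ decreases strictly to a limit $h_\infty$, and $h_j-h_\infty<d_j/2$ because $d_{j+1}\le d_j/16$. Since $p^*\in\frac12R_j$, we get $J_j(p^*)\le h_j-d_j/2<h_\infty$ for every $j$. Any other point $p$ lies outside some $R_j$, so $J_j(p)>h_j>h_\infty$.

Thus $F_\infty$ is finite and concave, hence continuous, and $p^*$ is its only global maximizer. By concavity it has no other local maximizer. Its superlevel sets are bounded because $F_\infty\le-J_0$. $\square$

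*Causality.* Suppose two fields agree outside a rectangle $R$, and the closed loop for the first stays outside $R$ on $[0,\sigma]$. Then the two loops have the same trajectory and the same events on $[0,\sigma]$, and the same plan just after $\sigma$.

To see this, argue by induction over the finitely many events. Suppose the loops agree up to an event $t_k\le\sigma$, so that they issue the same plan. Since $R$ is closed, the motion under that plan stays outside $R$ until slightly after $\min\{t_{k+1},\sigma\}$, where $t_{k+1}$ refers to the first loop. Both triggers see the same signal up to that time. Hence they fire together by time $\sigma$, or neither does.

*Moves of the adversary.* We construct rectangles $R_j$ and times $\sigma_j$ such that the closed loop for $F_j$ stays outside $R_j$ on $[0,\sigma_j]$. Choose any $\sigma_0\ge0$. Let $R_0$ be a square with $a_0=w_0=\rho$, at distance more than $\bar v\sigma_0$ from $p(0)$.

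Move $j$ has a parameter $s\in(0,1]$. Let $(\bar p,\bar\theta)$ be the motion on $[\sigma_j,\sigma_j+2\tau]$ obtained by keeping the plan in force just after $\sigma_j$. Let $\bar\sigma$ be the infimum of the times in this interval at which $|\sin\bar\theta|>s$, or $\sigma_j+2\tau$ if there are none.

By (1), the curve $\bar p|_{[\sigma_j,\bar\sigma]}$ satisfies the hypotheses of Lemma 2, which provides $R_{j+1}$. Let $\sigma_{j+1}$ be the smaller of $\bar\sigma$ and the first event after $\sigma_j$ in the closed loop for $F_{j+1}$. By causality, this loop agrees with the previous one up to $\sigma_j$. It then follows $\bar p$ up to $\sigma_{j+1}$, so it avoids $R_{j+1}$ as required.

Call the move *interrupted* if $\sigma_{j+1}=\bar\sigma<\sigma_j+2\tau$. A move with $s=1$ is never interrupted.

After infinitely many moves, take $F=F_\infty$. By causality, its closed loop agrees with that of $F_j$ on $[0,\sigma_j]$ for every $j$. Lemma 2 and the continuity of $\bar\theta$ give

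$$\|p(\sigma_j)-p^*\|\ge a_j/4\quad\text{for every }j, \tag{19}$$

$$|\theta(\sigma_{j+1})-\theta^*|\ge s\quad\text{if move }j\text{ is interrupted.} \tag{20}$$

If moves $i,\dots,i+r-1$ are not interrupted, then

$$\sigma_{i+r}\ge\sigma_i+(r-1)\tau. \tag{21}$$

We prove (21) by induction on $r$, together with the stronger bound $\sigma_{i+r}\ge\sigma_i+r\tau$ when $\sigma_{i+r}$ is not an event. Both hold for $r=0$. For the next uninterrupted move there are three cases.

- If it does not end at an event, it lasts $2\tau$, which gives the stronger bound.
- If it starts and ends at events, it lasts at least $\tau$, which gives (21).
- If it ends at an event but does not start at one, the stronger bound at its start gives (21).

*Necessity of (11).* Suppose $\lambda(t)\ge\lambda_0>0$ on an unbounded set of times. Choose $\sigma_0$ with $56\cdot2^{-\sigma_0/\tau}\le\lambda_0/2$, and use $s=1$ in every move.

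By (18), all rectangles are squares and $\kappa a_j/\rho=\kappa^{2^j}$. Since $\ln(1/\kappa)<7$, (19) and (21) give

$$\|p(\sigma_j)-p^*\|\ge\rho\,e^{-7\cdot2^j}\ge\rho\exp\big(-14\cdot2^{(\sigma_j-\sigma_0)/\tau}\big).$$

The times $\sigma_j$ tend to infinity with gaps at most $2\tau$. So for each $t\ge\sigma_0$ with $\lambda(t)\ge\lambda_0$ there is some $\sigma_j\in[t,t+2\tau]$. As $\varepsilon(\sigma_j)\le\varepsilon(t)$,

$$\frac{\|p(\sigma_j)-p^*\|}{\varepsilon(\sigma_j)}\ge\rho\exp\Big(\frac{\lambda_0}2\,2^{t/\tau}\Big),$$

which is unbounded as $t\to\infty$.

*Necessity of (10).* Suppose (10) fails. Then $\varepsilon(t)\to0$, and (10) also fails for the envelope $\varphi=\sqrt\varepsilon$. Take $\sigma_0=0$ and group the moves into epochs.

An epoch begins with two moves with $s=1$, which by (21) advance time by at least $\tau$. Let $i$ be the index reached after them. For $r=0,1,\dots$, make move $i+r$ with the parameter

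$$s_r=\varphi\big(\sigma_i+(r-1)\tau\big).$$

End the epoch after this move if $a_{i+r}/4\ge s_r$ or if the move is interrupted.

The earlier moves of the epoch were not interrupted, so (21) gives $s_r\ge\varphi(\sigma_{i+r})\ge\varphi(\sigma_{i+r+1})$. By (19) and (20), an epoch that ends therefore contains a time $t\ge\sigma_i$ with

$$\|q(t)-q^*\|\ge\varphi(t). \tag{22}$$

We claim that every epoch ends. Otherwise $w_{i+r}\le a_{i+r}<4s_r$ for all $r$. Consider the normalized area $A_r=a_{i+r}w_{i+r}/\rho^2\in(0,1]$. By (18),

$$A_{r+1}=\frac{\kappa^2A_r^2}{\max\{w_{i+r}/\rho,\ s_r\}}\ge\frac{\kappa^2A_r^2}{Ms_r},\qquad M=\max\{1,4/\rho\}.$$

Taking logarithms, dividing by $2^{r+1}$ and summing gives

$$0\le2^{-r}\ln\frac1{A_r}\le\ln\frac1{A_0}+\ln\frac M{\kappa^2}-\sum_{l=0}^{r-1}2^{-l-1}\ln\frac1{s_l}.$$

By (4), applied to $\varphi$, the last sum diverges. This contradiction proves the claim.

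Hence there are infinitely many epochs, and (22) holds along times tending to infinity. At those times $\|q(t)-q^*\|/\varepsilon(t)\ge\varepsilon(t)^{-1/2}\to\infty$. The function $H$ and the initial pose were fixed throughout, so the controller may depend on them. This proves (d) and completes the proof of Theorem 1. $\square$

### D. Proof of Proposition 1

A scan consists of $16m+11$ strokes and turns, and a transfer of at most five. The slots therefore suffice, also in the first two stages. Every round lasts at least $\tau$, which gives both spacing claims.

Put $\beta=\sqrt{2/m}\le1/2$. By (7), both $L_j$ and $\sin\eta_j$ are multiplied by $\beta$ in each round. Steps 2 and 3 of Part A apply unchanged, so (16) holds.

In round $j\ge1$, each stroke has length at most $3L_{j-1}$ and each turn is at most $2\eta_{j-1}$. The round thus lasts exactly $\tau$ once

$$\max\Big\{\frac{3L_{j-1}}{\bar v},\frac{2\eta_{j-1}}{\bar\omega}\Big\}\le\frac\tau{16(m+1)}.$$

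Summing geometric series as in Step 4 of Part A shows that the first such round starts at a time $T\le C(1+D)$. From then on, (16) bounds the error in round $j$ by $4L_{j-1}+2\sin\eta_{j-1}$. This quantity starts below a constant and is multiplied by $\beta=e^{-\mu\tau}$ every $\tau$ units of time. $\square$

### E. Proof of Proposition 2

Each measured difference of two readings is within $2\delta$ of the true one. A concave single-peaked function tends to $-\infty$ at infinity, so the first two stages end. When they do, the true increments at the ends of the sweep and on $\partial P_0$ are nonpositive. As in Step 2 of Part A, $\theta^*$ lies in the swept interval and $p^*\in P_0$. In particular, $H(\hat\theta)\ge H(\theta^*)-2\delta$.

Considering the two outcomes of (8) separately gives, for every $j$,

$$F(c_{j+1})\ge F(c_j),\qquad F(c_{j+1})\ge\max_{\Gamma_j}F-4\delta. \tag{23}$$

The decay of $L_j$ and $\eta_j$ does not depend on the accuracy of the readings, so $\sum_jL_j<\infty$ and $\eta_j\to0$. Since $c_{j+1}\in P_j$, the centers converge to a point $c_\infty$, and $q(t)\to(c_\infty,\hat\theta)$.

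If $p^*\in P_j$ for all $j$, then $c_\infty=p^*$. Otherwise, take $j$ with $p^*\in P_j$ and $p^*\notin P_{j+1}$. By (15), $\|p^*-c_{j+1}\|_{\eta_j}>2L_j/m_j$.

The segment from $c_{j+1}$ to $p^*$ therefore meets the boundary of a closed cell containing $p^*$, at a point $z\in\Gamma_j$. Since $\|z-p^*\|_{\eta_j}\le L_j/m_j$, we have $z=c_{j+1}+\zeta(p^*-c_{j+1})$ with $\frac12<\zeta\le1$. Concavity and (23) give

$$\tfrac12\big(F(p^*)-F(c_{j+1})\big)\le F(z)-F(c_{j+1})\le4\delta.$$

The values $F(c_j)$ are nondecreasing, so $F(c_\infty)\ge F(p^*)-8\delta$. Adding the loss of $2\delta$ in the heading completes the proof. $\square$
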